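# Fixed-Dimension Lower Bounds for Stochastic Nonconvex-Concave Optimization and Smooth Nonlinear TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning with a smooth nonlinear approximator is a stochastic nonconvex-strongly-concave (NCSC) problem. Qiu et al. (2020) solve such problems with $O(\varepsilon^{-4})$ stochastic gradients, or $O(\varepsilon^{-3})$ when every sample is smooth. Known matching lower bounds need the dimension to grow with $1/\varepsilon$. They cannot apply to TD learning, where the standard assumptions bound the dimension by the condition number. We prove that both rates are optimal in a *fixed* dimension, with no logarithmic loss. With 35 primal and 35 dual variables, NCSC optimization requires $\Omega(\kappa L\Delta\sigma^2\varepsilon^{-4})$ queries under bounded noise, and $\Omega(\kappa^{3/2}L\Delta\sigma\varepsilon^{-3})$ queries if every sample is also smooth. The same bounds without $\kappa$ hold for nonconvex minimization in $\mathbb R^{35}$. We then construct TD problems with 36 parameters and absolute regularity constants that require $\Omega(\varepsilon^{-3})$ evaluations of the approximator. All bounds allow randomization, sample reuse, function values and derivatives of every order.

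## 1 Introduction

Policy evaluation is a basic subroutine of reinforcement learning, and large problems require a nonlinear approximation of the value function. Bhatnagar et al. [3] proposed fitting it by minimizing the mean squared projected Bellman error (MSPBE). By duality [17], this is an instance of

$$\min_{\theta\in\Theta}\max_{\omega\in\Omega}\ \big\{F(\theta,\omega):=\mathbb E_{\xi\sim\mathcal D}f(\theta,\omega;\xi)\big\},\tag{1}$$

where $F$ is nonconvex in $\theta$ and strongly concave in $\omega$. Qiu, Yang, Wei, Ye and Wang [14] gave two single-timescale methods for (1). Their momentum method has complexity $O(\varepsilon^{-4})$, and their variance-reduced method has complexity $O(\varepsilon^{-3})$.

These exponents agree with the lower bounds of Arjevani et al. [2], but that does not settle the motivating application. The instances of [2] have dimension polynomial in $1/\varepsilon$. A TD problem satisfying the assumptions of the variance-reduced method has at most $\kappa=L/\mu$ parameters (Remark 1). When the constants in the upper bound are held fixed, the dimension is therefore fixed too. This leads to the following question.

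*Can the rates $\varepsilon^{-4}$ and $\varepsilon^{-3}$ be improved in every fixed dimension? In particular, can $\varepsilon^{-3}$ be improved for nonlinear TD learning?*

We answer both parts negatively. The difficulty is that a fixed dimension does not supply a new orthogonal direction for each step. A long descent path must instead lie in a deep valley, and a deep valley is easy to see through noise. Our contributions are as follows.

- We construct a landscape in $\mathbb R^{35}$ with optimality gap $O(T)$ on which finding a stationary point costs $\Omega(T\nu^2)$ observations at noise level $\nu$.
- We deduce the $\varepsilon^{-4}$ and $\varepsilon^{-3}$ lower bounds in fixed dimension, for minimization and for (1). The noise is bounded almost surely, and in the second bound every sample is smooth.
- We realize the landscape in an MSPBE. This gives an $\Omega(\varepsilon^{-3})$ bound for nonlinear TD learning itself.

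**Table 1.** Lower bounds for finding an $\varepsilon$-stationary point.

| Work | Bound | Dimension | Oracle | TD instance |
|---|---|---|---|---|
| Arjevani et al. [2] | $\varepsilon^{-4}$; $\varepsilon^{-3}$ | $\mathrm{poly}(1/\varepsilon)$ | bounded variance; mean-square smooth | No |
| Chen et al. [6] | $\varepsilon^{-3}/\log^{1/4}(1/\varepsilon)$ | $\mathrm{poly}(1/\varepsilon)$ | smooth samples | No |
| Zhang, Wu and Yang [19] | $\kappa\varepsilon^{-4}$; $\kappa^{3/2}\varepsilon^{-3}$ | inherited from minimization | bounded variance; mean-square smooth | No |
| arXiv:2612.39689 [11] | $\varepsilon^{-2}$ | 7 | exact | No |
| Theorems 1 and 2 | $\kappa\varepsilon^{-4}$; $\kappa^{3/2}\varepsilon^{-3}$ | 35 | bounded noise; smooth samples | No |
| Theorem 3 | $\varepsilon^{-3}$ | 36 | smooth samples | Yes |

**Related Work.** Convergence rates for nonlinear gradient TD methods appear in [14, 17, 18]. Dimension-free lower bounds for stationarity are due to Carmon et al. [5] for exact oracles and to [2] for stochastic ones. Chen et al. [6] treat smooth, reusable samples. Zhang, Wu and Yang [19] obtain the optimal dependence on $\kappa$ by a quadratic lifting from minimization; see also Zhou [20]. We borrow the lifting idea, and the powers of $\kappa$ in our bounds are theirs.

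Low-dimensional stationarity with exact oracles was studied in [4, 7, 12, 16]. Hiding a random descent path goes back to Aldous [1] and was used for smooth functions by Bubeck and Mikulincer [4]. Closest to our question are two recent preprints [9, 11] on the optimality of gradient descent in fixed dimension. In particular, [11] proves an $\Omega(\varepsilon^{-2})$ bound for $d\ge7$ with exact gradients. The discovery that a dimension-free rate can be optimal in fixed dimension belongs to that work. We show that noise multiplies the cost by the full factor $\sigma^2/\varepsilon^2$, which requires hiding even the steep parts of the landscape from noisy observations. Our lower-bound proofs are self-contained.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\mathcal P_\Theta$ for projection. A direction $u$ is *feasible* at a point $y$ of a convex set if $y+tu$ lies in the set for small $t>0$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

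## 2 Policy Evaluation with a Smooth Approximator

Let $\xi=(s,r,s')$ be a stationary transition under a fixed policy. Let $\rho\in[0,1)$ be the discount factor and $V_\theta$, $\theta\in\Theta\subset\mathbb R^d$, the approximator. Put

$$b_\theta=\mathbb E\big[(r+\rho V_\theta(s')-V_\theta(s))\nabla V_\theta(s)\big],\qquad K_\theta=\mathbb E\big[\nabla V_\theta(s)\nabla V_\theta(s)^\top\big].$$

The MSPBE is $\frac12b_\theta^\top K_\theta^{-1}b_\theta$. If $\Omega$ contains every $K_\theta^{-1}b_\theta$, minimizing it is problem (1) with

$$f(\theta,\omega;\xi)=(r+\rho V_\theta(s')-V_\theta(s))\langle\nabla V_\theta(s),\omega\rangle-\tfrac12\langle\nabla V_\theta(s),\omega\rangle^2.\tag{2}$$

**Remark 1 (The dimension is bounded).** Suppose that $\Omega$ has nonempty interior, $\nabla f$ is $L$-Lipschitz and $K_\theta\succeq\mu I$. The Hessian of (2) in $\omega$ has norm $\|\nabla V_\theta(s)\|^2$. Hence $\mu d\le\operatorname{tr}K_\theta\le L$, that is, $d\le\kappa$.

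## 3 Problem Formulation

Write $J(\theta)=\max_{\omega\in\Omega}F(\theta,\omega)$, with maximizer $\omega^*(\theta)$.

**Assumption 1.** The sets $\Theta\ni0$ and $\Omega$ are closed and convex, $J$ attains its minimum, and $J(0)-\min J\le\Delta$.

**Assumption 2.** The gradient $\nabla F$ is $L$-Lipschitz, and $F(\theta,\cdot)$ is $\mu$-strongly concave.

**Assumption 3.** Almost surely, $\|\nabla f(\cdot,\cdot;\xi)-\nabla F\|\le\sigma$ everywhere.

**Assumption 4.** Almost surely, $\nabla f(\cdot,\cdot;\xi)$ is $L$-Lipschitz.

These imply the corresponding assumptions of [14], where only the variance of the noise is bounded.

**Oracle.** An algorithm may draw any number of independent samples and access them through queries. A *query* names a sample and a point, and returns the value and all derivatives of that sample's function at that point. In TD learning it returns $r$ and the values and all derivatives of $V_\theta(s)$ and $V_\theta(s')$. The algorithm may be adaptive and randomized, may revisit samples, and may output a point it never queried.

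**Convergence Metric.** We use

$$\mathfrak G(\theta)=\|\theta-\mathcal P_\Theta(\theta-\nabla J(\theta))\|,$$

which equals $\|\nabla J(\theta)\|$ when $\Theta=\mathbb R^d$. For a gradient estimate $p$ and a step parameter $\gamma$, the metric of [14] is

$$\mathfrak M=\gamma^{-1}\|\theta-\mathcal P_\Theta(\theta-\gamma p)\|+\|\nabla_\theta F(\theta,\omega)-p\|+L\|\omega-\omega^*(\theta)\|.$$

Its last two terms bound $\|p-\nabla J(\theta)\|$, and the norm of the gradient mapping is nonincreasing in $\gamma$. Thus $\mathfrak G\le\mathfrak M$ when $\gamma\le1$ or $\Theta=\mathbb R^d$. Since an algorithm may output a uniformly random iterate, our bounds also apply, up to constants, to the time average of $\mathbb E\mathfrak M$ used in [14].

## 4 Fixed-Dimension Lower Bounds for NCSC Optimization

### 4.1 The Hard Landscape

We construct a random function $\Phi(\tau,x)$ to be maximized. We call $\tau\in\mathbb R$ *time* and write $x=(x^1,x^2)\in\mathbb R^{17}\times\mathbb R^{17}$. For $e\in\{1,2\}$, the other index is $\bar e$. The background has slope $-1$ in time. On it travels a bump whose height grows at rate 2.

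**Bumps.** Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=1$ on $(-\infty,\frac12]$, $\psi=0$ on $[1,\infty)$, and $\psi'<0$ in between. The bump with center $p$ and radii $a_1,a_2$ is

$$U(x)=\psi\Big(\sqrt{\|x^1-p^1\|^2/a_1^2+\|x^2-p^2\|^2/a_2^2}\Big).$$

Its *plateau* is $\{U=1\}$. If $a_1=a_2=a$, we call it *round* and write $U_{p,a}$. Whenever a parameter changes during a time interval, it follows a rescaled copy of one fixed smooth monotone step from 0 to 1 on $[0,1]$. This step is constant near both ends and has slope at most 2.

**Scales.** Let $R_*$ be a sufficiently large absolute constant. Take $R_0\in[R_*,R_*^{7/5})$ and set

$$R_{j+1}=R_j^{7/5},\qquad T_0=R_1,\qquad m_j=\lfloor R_{j-1}^2/T_{j-1}\rfloor,\qquad T_j=m_jT_{j-1}+6R_{j+1}.$$

Since $R_{j+1}=R_{j-1}^{1.96}$, induction gives, for $j\ge1$,

$$\tfrac12R_{j-1}^2\le T_j\le2R_{j-1}^2,\qquad R_{j-1}^{1/2}\le m_j\le R_{j-1}^{3/5}.\tag{3}$$

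Let $\mathcal W_j$ be a maximal $9R_j$-separated subset of the ball of radius $R_{j+1}/32$ about $0$ in $\mathbb R^{17}$. Comparing volumes gives

$$N_j:=|\mathcal W_j|\ge\big(R_{j+1}/(288R_j)\big)^{17}=cR_j^{6.8}.\tag{4}$$

---

**Construction 1: A level-$j$ move $H:[0,T_j]\times\mathbb R^{34}\to\mathbb R$.**

*Input:* a start $p$, a direction $e$, an anchor $o\in\mathbb R^{17}$ with $\|o-p^e\|\le R_{j+1}/32$, and a height $D\in[R_{j+1},\,5R_j^2-2T_j]$.

Draw a *target* $w$ uniformly from $\mathcal W_j$. The endpoint $p'$ is obtained from $p$ by replacing $p^e$ with $o+w$. The *slab* $S$ is the bump centered at $p$ with radius $R_{j+1}/4$ in block $e$ and radius $4R_j$ in block $\bar e$.

If $j=0$, then $H$ is $D+2\tau$ times a round bump of radius $R_0$ whose center travels from $p$ to $p'$.

If $j\ge1$, then $H$ is the sum of an *outer* bump of height $D-R_j$ and an *inner* bump of height $R_j+2\tau$. Both start with shape $U_{p,R_j}$. The following phases run in order, and each except phase 3 lasts $R_{j+1}$.

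1. The inner radius shrinks to $R_{j-1}$.
2. The outer radii grow until the outer bump has shape $S$.
3. The inner bump performs $m_j$ consecutive level-$(j-1)$ moves with fresh randomness. Their directions $e_1,\dots,e_{m_j}$ alternate and end with $\bar e$. Move $i$ has anchor $p^{e_i}$ and starts from the current inner center and height.
4. Block $e$ of the inner center travels to $o+w$.
5. Block $\bar e$ of the inner center travels to $p^{\bar e}$.
6. The outer shape is $(1-\chi)S+\chi U_{p',R_j}$, where $\chi$ rises from 0 to 1.
7. The inner radius grows to $R_j$.

---

The inputs in phase 3 are admissible, because $R_j+2T_j\le5R_{j-1}^2$ and each block of each starting center is within $R_j/32$ of the corresponding block of $p$.

**The full landscape.** Given $T\ge R_*^2$, choose $R_0$ and $k\ge1$ such that $R_{k-1}^2=T$. Put $A=R_{k+1}$ and $\tau_*=A+T_k\le3T$. Let $H$ be a level-$k$ move with $p=0$, $o=0$, $e=1$ and $D=3A$. Define

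$$I(u)=\int_0^u\psi,\qquad q(x)=\int_0^{(\|x\|-A/3)_+}(1-\psi).$$

Let $a(\tau)$ decrease from $A$ to $R_k$ during $[0,A]$, and set

$$\Phi(\tau,x)=-q(x)+\begin{cases}\tau+AU_{0,A}(x)+2I(-\tau)(1-U_{0,A}(x)),&\tau\le0,\\ -\tau+(A+2\tau)U_{0,a(\tau)}(x),&0\le\tau\le A,\\ -\tau+H(\tau-A,x),&A\le\tau\le\tau_*,\\ -\tau+(A+2\tau_*+2I(\tau-\tau_*))U_{p',R_k}(x),&\tau\ge\tau_*.\end{cases}\tag{5}$$

The *goal set* is $\mathcal Z=\{(\tau,x):\|x-p'\|\le R_k\}$. For the constrained problem we use the convex set $\mathcal Y=[-2,\tau_*+2]\times\{\|x\|\le A\}$.

**Samples.** Let $\varphi$ be the convolution of $(1-|u|)_+$ with an even mollifier supported in $[-\frac12,\frac12]$. For a small absolute mesh $h$ and a node $v\in h\mathbb Z^{35}$, put $B_v(y)=\prod_l\varphi((y_l-v_l)/h)$. Let $\zeta$ have density $\cos^2(\pi u/2)$ on $[-1,1]$.

At noise level $\nu>0$, a sample is the table $\xi_v=\Phi(v)+\nu\zeta_v$, where the $\zeta_v$ are independent copies of $\zeta$. Its function and the mean function are

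$$Y(y;\xi)=\sum_v\xi_vB_v(y),\qquad\bar\Phi(y)=\sum_v\Phi(v)B_v(y).$$

### 4.2 Theoretical Results

**Proposition 1 (Hard family).** There are absolute constants $\delta,c\in(0,1)$ and $C_0\ge R_*^2$ such that the following hold for all $T\ge C_0$ and $\nu>0$.

(a) The function $\bar\Phi$ attains its maximum, and
$$\max\bar\Phi-\bar\Phi(0)\le C_0T,\qquad\|\nabla\bar\Phi(0)\|\le2,\qquad\|\nabla^2\bar\Phi\|\le C_0.$$
Also, $\|\nabla^i(Y-\bar\Phi)\|\le C_0\nu$ for $i=1,2$, and $|\Phi|\le C_0T$ within distance 1 of $\mathcal Y$.

(b) At every $y\notin\mathcal Z$ there is a unit vector $u$ with $\langle\nabla\bar\Phi(y),u\rangle\ge\delta$. If $y\in\mathcal Y$, then $u$ can be chosen feasible for $\mathcal Y$.

(c) An algorithm making at most $cT\nu^2$ queries to $Y$ outputs a point within distance 1 of $\mathcal Z$ with probability at most $1/4$. The probability includes the draw of $\Phi$.

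We say that a class of problems *requires $n$ queries* if every algorithm making at most $n$ queries has $\mathbb P(\mathfrak G(\hat\theta)>\varepsilon)\ge3/4$ on some member of the class.

**Theorem 1 (Bounded Noise).** Let $\kappa=L/\mu\ge8$ and $\varepsilon^2\le cL\Delta$. Problem (1) with $\Theta=\Omega=\mathbb R^{35}$, under Assumptions 1–3, requires $c\,\kappa L\Delta\sigma^2\varepsilon^{-4}$ queries.

**Theorem 2 (Smooth Samples).** Let $\kappa\ge8$ and $\varepsilon\le c\min\{\sigma/\sqrt\kappa,\ \sqrt\kappa L\Delta/\sigma\}$. Problem (1) with $\Theta=\Omega=\mathbb R^{35}$, under Assumptions 1–4, requires $c\,\kappa^{3/2}L\Delta\sigma\varepsilon^{-3}$ queries.

**Corollary 1 (Minimization).** Consider $L$-smooth objectives on $\mathbb R^{35}$ with initial gap at most $\Delta$ and gradient noise bounded by $\sigma$. If $\varepsilon^2\le cL\Delta$, this class requires $cL\Delta\sigma^2\varepsilon^{-4}$ queries. If $\varepsilon\le c\min\{\sigma,L\Delta/\sigma\}$, its subclass with $L$-smooth samples requires $cL\Delta\sigma\varepsilon^{-3}$ queries.

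**Remark 2 (Comparisons).** Corollary 1 matches the leading terms for stochastic gradient descent [10] and SPIDER [8]. It reduces the dimension in [2] from polynomial to constant. It also removes the logarithmic loss from the first-order bound of [6]. For fixed problem constants, Theorems 1 and 2 match the rates of the two algorithms in [14] and of the earlier methods [13, 15].

## 5 A Matching Lower Bound for Nonlinear TD Learning

### 5.1 The Hard Markov Reward Process

For small $\lambda>0$, take $\nu=1/(4\lambda)$ and $T=1/(4C_0\lambda)$ in Proposition 1. Keep only the finitely many nodes within distance 1 of $\mathcal Y$. This does not change $Y$ near $\mathcal Y$. Then $|\lambda\xi_v|\le\frac12$, so $W(y;\xi):=\lambda Y(y;\xi)$ satisfies $|W|\le\frac12$.

The parameter is $\theta=(z,y)\in\Theta:=[0,1]\times\mathcal Y\subset\mathbb R^{36}$. A state has five independent components: a table $\xi$, a uniform sign, a uniform type in $\{1,2,3,4\}$, a uniform index $l\in\{1,\dots,35\}$, and a uniform phase $\beta\in\{0,\pi/2\}$. Its value and reward are its sign times the following entries.

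| Type | $V_\theta(s)$ | $r(s)$ |
|---|---|---|
| 1 | $zW(y;\xi)$ | $1$ |
| 2 | $z\sqrt{1-W(y;\xi)^2}$ | $0$ |
| 3 | $z$ | $-1$ |
| 4 | $\cos(y_l-\beta)$ | $0$ |

There is one action, and successive states are independent. The approximator and the reward function are known. Only the law of the states depends on $\Phi$.

### 5.2 Theoretical Results

**Theorem 3 (Nonlinear TD).** Fix any $\rho\in[0,1)$ and let $\varepsilon\le c$. Consider TD problems with a compact convex $\Theta\subset\mathbb R^{36}$ on which

$$|r|\le1,\qquad\|\nabla^iV_\theta(s)\|\le C\quad(0\le i\le3),\qquad K_\theta\succeq I/280.$$

With $J$ equal to the MSPBE, this class requires $c\varepsilon^{-3}$ queries. For a ball $\Omega$ of absolute radius, the hard instances satisfy Assumptions 1–4 with absolute constants.

**Remark 3 (Comparisons).** Under Assumptions 1–4, the variance-reduced method of [14] makes the time average of $\mathbb E\mathfrak M$ at most $\varepsilon$ using $O(\varepsilon^{-3})$ queries, independently of the diameter of $\Theta$. (Its fixed-step potential contains the initial gradient error divided by the step size. An initial batch of $O(1/\varepsilon)$ samples keeps this term bounded.) Theorem 3 shows that this order cannot be improved by exploiting the TD structure, second-order information, replay or additional timescales.

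**Remark 4 (Scope).** The bound counts evaluations. It is a sample lower bound for methods that evaluate each transition $O(1)$ times, as those of [14] do. It is not one for unrestricted computation, since a covering argument shows that $O(\varepsilon^{-2}\log(1/\varepsilon))$ stored transitions determine $\nabla J$ to accuracy $\varepsilon$ on our set $\Theta$. This set has diameter of order $1/\varepsilon$.

## 6 Proof Outlines

### 6.1 Proof Outline for Proposition 1

Where the spatial gradient is small, the time derivative of $\Phi$ is positive on top of the innermost bump and negative away from it. The wall between these regions is steep. Hence there is no approximately stationary point until that bump stops growing (Lemma B.1).

The recursion separates large heights from small decisions. During a level-$j$ move, the height already accumulated is stored in a stationary slab, which says nothing about the target. The next slab is transverse to it and has $N_j\gtrsim R_j^{6.8}$ possible positions. Its height is $O(R_j^2)$, so testing one position takes about $\nu^2R_j^{-4}$ observations. Searching all positions therefore costs much more than the $O(\nu^2R_j^2)$ budget for the whole enclosing move.

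Lemma B.2 makes this precise. It shows that the cost of a level-$j$ move is at least $(1-2R_{j-1}^{-1/100})m_j$ times our bound for a level-$(j-1)$ move. These losses, and the fractions of time spent outside phase 3, are summable over $j$. No logarithm is therefore lost.

### 6.2 Proof Outline for Theorems 1–3

For Theorems 1 and 2 we place a rescaled landscape on the dual side and couple it quadratically to the primal variable. For Theorem 3 we compute the MSPBE exactly. It increases in $z$, and on the face $z=0$ it equals $(1-\lambda\bar\Phi)^2/16$. Its stationary points therefore reveal the target. Full proofs are in the supplementary material.

## 7 Conclusions and Future Work

The rates $\varepsilon^{-4}$ and $\varepsilon^{-3}$ are optimal in fixed dimension, and the second is optimal for smooth nonlinear TD learning. We have not optimized the dimension, and our absolute constants are very small. We leave open the least dimension in which each rate is attained, the rate on domains of fixed diameter, and the optimal dependence on $\kappa$ within the TD class.

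---

# Supplementary Material

Section A gives two supporting lemmas. Section B proves Proposition 1, and Section C proves the theorems.

## A Preliminaries

The squared Hellinger distance between $P$ and $Q$ is $1-\int\sqrt{dP\,dQ}$, and the integral is called the affinity. The square root of the density of $\zeta$ has a derivative with squared $L^2$ norm $\pi^2/4$. Consequently,

$$\text{the squared Hellinger distance between }u+\nu\zeta\text{ and }u'+\nu\zeta\text{ is at most }2(u-u')^2/\nu^2.\tag{6}$$

The next lemma is a standard stopping argument.

**Lemma A.1.** Let $P$ and $Q$ be laws of $(X_0,\dots,X_n)$ under which $X_0$ has the same law. Suppose that, for every history, the two conditional laws of $X_t$ have squared Hellinger distance at most $c_t$, a function of that history. Then for every event $E$,

$$P(E)\le Q(E)+3\bar c^{\,1/3},\qquad\bar c:=\mathbb E_Q\sum_tc_t.$$

*Proof.* We may assume $0<\bar c<1$. Put $\kappa_0=\bar c^{\,2/3}$. Let $P'$ use the conditional laws of $P$ while $\sum_{i\le t}c_i\le\kappa_0$, and those of $Q$ afterwards.

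By backward induction, the remaining steps of $P'$ and $Q$ have affinity at least $1-u$ when the unused allowance is $u$. The induction step is $(1-c_t)(1-(u-c_t))\ge1-u$. Thus the total variation distance between $P'$ and $Q$ is at most $\sqrt{2\kappa_0}$.

The measures $P$ and $P'$ agree on $E_0=\{\sum_tc_t\le\kappa_0\}$. Markov's inequality now gives

$$P(E)\le P'(E\cup E_0^c)\le Q(E)+\bar c/\kappa_0+\sqrt{2\kappa_0}.\qquad\square$$

Fix $\delta_0\in(0,\frac18]$ smaller than $\min\{|\psi'(u)|:\frac14\le\psi(u)\le\frac34\}$.

**Lemma A.2.** Let $E(\tau,x)=D(\tau)U(\tau,x)$, where $U$ is a bump whose smaller radius is $a\ge1$. Suppose that either its center or its radii vary, with speed at most 2 and acceleration at most $C/a$. Suppose also that $0\le D\le5a^2$, $|D'|\le Ca$ and $|D''|\le C$. Then:

(i) $\|\nabla^2E\|\le C$.

(ii) $|\partial_\tau E-D'U|\le2\|\nabla_xE\|$.

(iii) If $U$ is round, $D'=2$ and $D\ge a$, then $\|\nabla_xE\|\le\delta_0$ implies $|\partial_\tau E-1|\ge\frac14$.

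*Proof.* The bump is a fixed smooth function of the variables $(x^e-p^e)/a_e$. On its support, their first and second derivatives in $(\tau,x)$ are $O(1/a)$ and $O(1/a^2)$. This gives (i).

For (ii), apply Cauchy–Schwarz on the support of $U$ to the identity

$$\partial_\tau U=-\langle\dot p,\nabla_xU\rangle-\sum_e\frac{\dot a_e}{a_e}\langle x^e-p^e,\nabla_{x^e}U\rangle.$$

In (iii), we have $\|\nabla_xE\|=(D/a)|\psi'|\ge|\psi'|$, so $U\notin[\frac14,\frac34]$. Hence $|\partial_\tau E-1|\ge|2U-1|-2\delta_0\ge\frac14$. $\square$

## B Proofs for the Hard Landscape

### B.1 Geometry of a Move

**Lemma B.1.** Every level-$j$ move is smooth and has the following properties, with $C$ independent of $j$.

(i) $H=(D+2\tau)U_{p,R_j}$ near $\tau=0$, and $H=(D+2\tau)U_{p',R_j}$ near $\tau=T_j$.

(ii) $0\le H\le D+2\tau\le5R_j^2$, and $H(\tau,\cdot)$ is supported in $\operatorname{supp}S$.

(iii) $\|\nabla^2H\|\le C$.

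(iv) If $\|\nabla_xH\|\le\delta_0$, then $|\partial_\tau H-1|\ge\frac14$.

*Proof.* Since $\|p'-p\|\le R_{j+1}/16$, a point within distance $R_j$ of the segment $[p,p']$ has normalized distance at most $\frac14+\frac14$ from the center of $S$. Thus

$$\text{the plateau of }S\text{ contains the }R_j\text{-neighborhood of }[p,p'].\tag{7}$$

We induct on $j$. The case $j=0$ follows from (7) and Lemma A.2.

Let $j\ge1$. Centers, radii and mixing weights are constant near the ends of each phase. Together with the inductive (i), this gives smoothness and (i).

In phase 3, each submove starts within $R_j/16$ of $p$. By induction it is supported within $R_j/4$ of its start. In phases 4 and 5 the inner center stays within $R_j/16$ of $[p,p']$. It follows from (7) that, throughout phases 2–6, the outer term equals the constant $D-R_j$ on a neighborhood of the inner support. Property (ii) also follows.

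In phase 3, therefore, $H$ is locally either a constant plus a submove, or the stationary slab term. In the first case, (iii) and (iv) hold by induction with the same constant. In the second, Lemma A.2(i) applies and $\partial_\tau H=0$.

In the other phases, $H$ is a sum of at most three terms satisfying the hypotheses of Lemma A.2. Indeed, the outer height is at most $5R_j^2$, the inner height is at most $5R_{j-1}^2$, and the duration $R_{j+1}$ exceeds every radius and displacement. This proves (iii). The inner height is also at least $R_j$, so Lemma A.2(iii) applies to the inner term.

It remains to check (iv) in these phases.

- In phases 1 and 7 the outer term is stationary, and both bumps are round and concentric. Their spatial gradients point the same way, so the inner gradient has norm at most $\|\nabla_xH\|$. Lemma A.2(iii) gives (iv).
- In phases 2, 4, 5 and 6, on the inner support, Lemma A.2(iii) applies directly.
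- Off the inner support, $|\partial_\tau H|\le2\delta_0$ in phase 2 by Lemma A.2(ii), and $\partial_\tau H=0$ in phases 4 and 5. In phase 6, (7) gives $\partial_\tau H=(D-R_j)\chi'(U_{p',R_j}-S)\le0$. $\square$

### B.2 The Cost of Finding a Target

A *probe* of a move selects $(\tau,x)$ and returns $H(\tau,x)+\nu\zeta$ with fresh noise. We also allow the move to be continued past time $T_j$ by any prescribed function of $(\tau,x,w)$ that takes values in $[0,5R_j^2]$ and vanishes when $\|x-p'\|>R_j$. Set

$$G_j=R_j^{6.7},\qquad\eta_j=R_j^{-1/100},\qquad n_0=\nu^2R_0^{-5},\qquad n_j=(1-2\eta_{j-1})\,m_j\,n_{j-1}.$$

**Lemma B.2.** Suppose an algorithm knows the input of a level-$j$ move, makes at most $n_j$ probes, and outputs a list of at most $G_j$ elements of $\mathcal W_j$. Then the list contains $w$ with probability at most $\eta_j$. Moreover,

$$c\nu^2T_j\le n_j\le\nu^2T_j.\tag{8}$$

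*Proof.* The definitions give

$$\frac{n_j}{T_j}=\frac{n_0}{T_0}\prod_{i=1}^j(1-2\eta_{i-1})\Big(1-\frac{6R_{i+1}}{T_i}\Big).$$

By (3), $6R_{i+1}/T_i\le12R_{i-1}^{-0.04}$. For large $R_*$ the product therefore lies in $[\frac12,1]$. Since $R_0<R_*^{7/5}$, this proves (8).

We prove the first assertion by induction. In each use of Lemma A.1, $X_0$ consists of all targets and the algorithm's random seed.

For $j=0$, compare with the experiment in which every probe returns pure noise. By (6), $\bar c\le50R_0^4n_0/\nu^2=50/R_0$. The success probability is thus at most $G_0/N_0+3(50/R_0)^{1/3}\le\eta_0$.

Now let $j\ge1$, and write $R=R_{j-1}$ and $m=m_j$.

**Step 1: Hidden terms.** Let $I_1,\dots,I_m$ be the time intervals of the submoves, with targets $w_1,\dots,w_m$. Let $I_{m+1}$ be phase 4, and let $I_*$ contain all later times.

Phases 1 and 2 are known to the algorithm. So is the multiple of $S$ that appears in phases 3–6. Call the remainder of $H$ the *hidden term*.

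For $1\le i\le m$, say that a probe in $I_{i+1}$ *points at* $v\in\mathcal W_{j-1}$ if

$$\|x^{e_i}-p^{e_i}-v\|\le4R.$$

By separation, a probe points at no more than one $v$. On $I_{i+1}$ the hidden term is at most $5R^2$, and it vanishes unless the probe points at $w_i$. For $i<m$ this follows from Lemma B.1(ii), because the directions alternate. For $i=m$ it holds because phase 4 leaves block $e_m=\bar e$ unchanged.

On $I_*$ the hidden term is at most $5R_j^2$ and vanishes unless $\|x-p'\|\le R_j$. For a given $x$, this condition holds for at most one $w\in\mathcal W_j$.

**Step 2: A locked experiment.** Put $\Lambda=n_j/G_{j-1}$. Initially $I_1$ is open, while $I_2,\dots,I_{m+1}$ and $I_*$ are closed. A probe in a closed interval is answered without the hidden term.

After each probe is selected, and before it is answered, apply the following rule as often as possible:

> If $I_i$ is the last open interval, $i\le m$, and more than $\Lambda$ probes selected so far in $I_{i+1}$ point at $w_i$, then open $I_{i+1}$.

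The interval $I_*$ opens together with $I_{m+1}$. Let $Q$ be the law of this experiment and $P$ the true law. The locked experiment does not use the randomness of submove $i$ until $I_i$ opens. It does not use $w$ until $I_{m+1}$ opens.

**Step 3: The two experiments are close.** The conditional laws of an answer can differ in only three cases.

- The probe lies in a closed $I_{i+1}$ and points at $w_i$, and $I_i$ is open. There are at most $\Lambda$ such probes for each $i$.
- The same holds, but $I_i$ is closed. Then $w_i$ is still uniform given the past. Under $Q$, the expected total number of such probes is at most $n_j/N_{j-1}$.
- The probe lies in the closed interval $I_*$ and has $\|x-p'\|\le R_j$. Under $Q$, the expected number of such probes is at most $n_j/N_j$.

Since $n_j\le2\nu^2R^2$, the bounds (3), (4) and (6) give

$$\bar c\le\frac{50n_j}{\nu^2}\left(\frac{mR^4}{G_{j-1}}+\frac{R^4}{N_{j-1}}+\frac{R_j^4}{N_j}\right)\le CR^{-1/10}.$$

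Lemma A.1 yields

$$P(\text{success})\le Q(\text{success})+CR^{-1/30}.\tag{9}$$

**Step 4: The last interval rarely opens.** Call submove $i$ *fast* if $I_i$ and $I_{i+1}$ both open, and at most $n_{j-1}$ probes in $I_i$ are answered between these two moments.

Condition on everything used up to the opening of $I_i$. Submove $i$ is then a fresh level-$(j-1)$ move with known input. We build an algorithm for it as follows. Continue the locked experiment with $I_{i+1}$ kept closed, and forward the probes in $I_i$ to the submove. Stop when the original algorithm stops, or just before forwarding a probe that would exceed the budget $n_{j-1}$. Output every $v$ at which more than $\Lambda$ probes in $I_{i+1}$ have pointed.

This list has at most $n_j/\Lambda=G_{j-1}$ elements. The simulation agrees with the locked experiment until $I_{i+1}$ opens, so the list contains $w_i$ whenever submove $i$ is fast. By induction, the conditional probability that submove $i$ is fast is at most $\eta_{j-1}$.

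Whether the earlier submoves were fast is determined when $I_i$ opens. The number of fast submoves is therefore stochastically dominated by $\mathrm{Bin}(m,\eta_{j-1})$. Opening $I_{m+1}$ within $n_j$ probes requires at least $2\eta_{j-1}m$ fast submoves. Chebyshev's inequality and (3) give

$$Q(I_{m+1}\text{ opens})\le\frac1{\eta_{j-1}m}\le R^{-0.49}.$$

**Step 5: Conclusion.** If $I_{m+1}$ never opens, the output equals that of an experiment independent of $w$. Hence $Q(\text{success})\le R^{-0.49}+G_j/N_j$. With (4) and (9), we obtain

$$P(\text{success})\le R^{-0.49}+CR_j^{-1/10}+CR^{-1/30}\le R^{-0.014}=\eta_j$$

for large $R_*$. $\square$

### B.3 Proof of Proposition 1

**Regularity.** By Lemma B.1(i), the four formulas in (5) join smoothly. Lemmas A.2 and B.1 give $\|\nabla^2\Phi\|\le C$. Directly from (5),

$$\Phi\le CT-|\tau|-q(x),\qquad\Phi(0)=A,\qquad\nabla\Phi(0)=(1,0),$$

and $|\Phi|\le CT$ within distance 1 of $\mathcal Y$.

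**Gradients.** We show that $\|\nabla\Phi\|\ge\delta_0$ outside $\mathcal Z$.

- For $\tau\le0$, we have $\partial_\tau\Phi=1$ if $\|x\|\le A/2$. Otherwise the radial derivative is at most $-1$.
- For $0\le\tau\le A$, the spatial gradients of $-q$ and of the bump point the same way. Lemma A.2(iii) applies.
- For $A\le\tau\le\tau_*$, the function $q$ vanishes near the support of $H$, and Lemma B.1(iv) applies there. Off that support, $\partial_\tau\Phi=-1$.
- For $\tau\ge\tau_*$, we have $\partial_\tau\Phi=-1$ outside $\mathcal Z$.

On the boundary of $\mathcal Y$, we have $\partial_\tau\Phi=1$ at $\tau=-2$ and $\partial_\tau\Phi=-1$ at $\tau=\tau_*+2$. The radial derivative is $-1$ at $\|x\|=A$. Each boundary point thus has a feasible unit direction of slope 1.

**Discretization.** The functions $B_v$ form a nonnegative partition of unity and reproduce affine functions. At most $4^{35}$ of them are nonzero near any given point. Subtracting the first-order Taylor polynomial of $\Phi$ at that point gives

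$$|\bar\Phi-\Phi|\le Ch^2,\qquad\|\nabla\bar\Phi-\nabla\Phi\|\le Ch,\qquad\|\nabla^2\bar\Phi\|\le C.$$

Fix $h\le1/20$ such that the middle bound is at most $\delta:=\delta_0/2$. The noise $Y-\bar\Phi=\nu\sum_v\zeta_vB_v$ then has first and second derivatives bounded by $C\nu$. This proves (a) and (b).

**Queries.** A query to $Y$ is determined by at most $4^{35}$ entries of one table. An entry that has not been read before is distributed as a fresh probe of $\Phi$. An entry that has been read can be answered from memory.

Up to known terms, $\Phi$ is a level-$k$ move with a continuation of the kind allowed in Section B.2. A point within distance 1 of $\mathcal Z$ determines $w$, because $\mathcal W_k$ is $9R_k$-separated. Since $T_k\ge T/2$ and $\eta_k\le1/4$, Lemma B.2 proves (c). $\square$

## C Proofs of the Main Theorems

In each proof, an $\varepsilon$-stationary output yields a point within distance 1 of $\mathcal Z$. Proposition 1(c) and averaging over $\Phi$ then give one instance on which the algorithm fails with probability at least $3/4$.

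### C.1 Proof of Theorems 1 and 2 and Corollary 1

Put $s=\sqrt{\kappa/8}$ and $\alpha=2\varepsilon/(s\delta)$. For a length scale $b\ge C_0\alpha/\mu$, set

$$\nu=\frac{\sigma}{C_0\alpha},\qquad T=\frac{\Delta}{3C_0\alpha b},\qquad f(\theta,\omega;\xi)=-\alpha b\,Y(\omega/b;\xi)-\mu\|\omega-s\theta\|^2.$$

Assume for now that $T\ge C_0$. Write $g(\omega)=-\alpha b\,\bar\Phi(\omega/b)$.

**The assumptions hold.** Proposition 1(a) gives $\|\nabla^2g\|\le\mu$, so $F$ is $\mu$-strongly concave in $\omega$. The quadratic term has Hessian norm $2\mu(1+s^2)\le L/2$, so Assumption 2 holds. The gradient noise is at most $\alpha C_0\nu=\sigma$, which is Assumption 3.

We have $J(\theta)\ge g(s\theta)\ge\min g$, with equality when $s\theta$ minimizes $g$. Strong concavity gives $J(0)\le g(0)+\|\nabla g(0)\|^2/(2\mu)$. Therefore

$$J(0)-\min J\le C_0\alpha bT+2\alpha^2/\mu\le\Delta,$$

and Assumption 1 holds.

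**A stationary point reveals the target.** The optimality condition for $\omega^*=\omega^*(\theta)$ gives

$$\nabla J(\theta)=2\mu s(\omega^*-s\theta)=s\nabla g(\omega^*).$$

Suppose $\|\nabla J(\theta)\|\le\varepsilon$. Then $\|\nabla\bar\Phi(\omega^*/b)\|\le\delta/2$, so $\omega^*/b\in\mathcal Z$ by Proposition 1(b). Moreover,

$$\|s\theta/b-\omega^*/b\|\le\frac{\varepsilon}{2\mu sb}\le1.$$

One query to $f$ is simulated by one query to $Y$. The number of queries required is therefore

$$cT\nu^2\asymp\frac{\Delta\sigma^2}{\alpha^3b}.\tag{10}$$

**Theorem 1.** Take $b=C_0\alpha/\mu$. Then $T\asymp L\Delta/\varepsilon^2$, which is at least $C_0$ by hypothesis. The bound (10) is of order $\kappa L\Delta\sigma^2\varepsilon^{-4}$.

**Theorem 2.** Take $b=4\sigma/L$. The two conditions on $\varepsilon$ give $b\ge C_0\alpha/\mu$ and $T\ge C_0$, respectively. The noise has Hessian norm at most $C_0\alpha\nu/b=L/4$. Thus $\|\nabla^2f\|\le\mu+L/4+L/2\le L$, which is Assumption 4. The bound (10) is of order $\kappa^{3/2}L\Delta\sigma\varepsilon^{-3}$.

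**Corollary 1.** Use the same two choices of $b$ with $s=1$ and $\mu=L/2$. Take $g$ itself as the objective, with samples $-\alpha bY(\cdot/b;\xi)$. If $\|\nabla g(\omega)\|\le\varepsilon$, then $\omega/b\in\mathcal Z$, and (10) gives both bounds. $\square$

### C.2 Proof of Theorem 3

**Regularity.** The coefficients of $W$ lie in $[-\frac12,\frac12]$, the mesh is fixed, and $1-W^2\ge\frac34$. Hence $V_\theta(s)$ and its first three derivatives are bounded on $\Theta$ by an absolute constant that does not depend on $\lambda$.

**The MSPBE.** Put $\Psi=\mathbb EW=\lambda\bar\Phi$ on $\mathcal Y$, so that $|\Psi|\le\frac12$. The next state is independent of $s$ and carries a uniform sign. Thus $\mathbb E[V_\theta(s')\mid s]=0$, and

$$b_\theta=\nabla\mathbb E[rV_\theta(s)]-\tfrac12\nabla\mathbb E[V_\theta(s)^2].$$

From the table in Section 5.1,

$$\mathbb E[rV_\theta]=\frac{z(\Psi-1)}4,\qquad\mathbb E[V_\theta^2]=\frac{z^2}2+\frac18.$$

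In the mixed block of $K_\theta$, the contributions of types 1 and 2 cancel. Type 4 contributes $I/280$ to the $y$-block. Therefore

$$b_\theta=\frac14\begin{pmatrix}\Psi-1-2z\\ z\nabla\Psi\end{pmatrix},\qquad K_\theta=\begin{pmatrix}1/2&0\\0&I/280+z^2M(y)\end{pmatrix},$$

where $M=\frac14\mathbb E[\nabla W\nabla W^\top/(1-W^2)]\succeq0$. In particular, $K_\theta\succeq I/280$.

It follows that $K_\theta^{-1}b_\theta$ and $J$ are bounded by absolute constants, and that $\nabla J$ is $L_J$-Lipschitz for an absolute constant $L_J$. Let $\Omega$ be a ball of absolute radius containing every $K_\theta^{-1}b_\theta$. By (2), Assumptions 1–4 hold with absolute constants.

The formulas above give

$$J(z,y)=\frac{(1+2z-\Psi)^2}{16}+\frac{z^2}{32}\nabla\Psi^\top\big(I/280+z^2M\big)^{-1}\nabla\Psi.$$

The second term is nondecreasing in $z\ge0$ and vanishes at $z=0$. Hence

$$\partial_zJ\ge\tfrac18\ \text{ on }\Theta,\qquad\nabla_yJ(0,y)=-\tfrac{\lambda}{8}(1-\Psi)\nabla\bar\Phi(y).\tag{11}$$

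**A stationary point reveals the target.** Choose $\lambda=32(1+L_J)\varepsilon/\delta$. For small $\varepsilon$ we have $T\ge C_0$ and $(1+L_J)\varepsilon<\frac18$.

Suppose $\mathfrak G(\theta)\le\varepsilon$, and let $\theta^+=(z^+,y^+)=\mathcal P_\Theta(\theta-\nabla J(\theta))$. The projection inequality and the Lipschitz continuity of $\nabla J$ give

$$\langle\nabla J(\theta^+),u\rangle\ge-(1+L_J)\varepsilon\quad\text{for every feasible unit direction }u\text{ at }\theta^+.\tag{12}$$

If $z^+>0$, then decreasing $z$ is feasible, and (11) contradicts (12). So $z^+=0$.

If $y^+\notin\mathcal Z$, then Proposition 1(b) and (11) give a feasible unit direction along which $J$ has slope at most $-\lambda\delta/16=-2(1+L_J)\varepsilon$. This also contradicts (12). Hence $y^+\in\mathcal Z$, and the $y$-component of $\theta$ is within $\varepsilon\le1$ of $\mathcal Z$.

The signs, types, indices and phases of the states have known laws, so each TD query can be simulated by at most two queries to $Y$. By Proposition 1(c), the number of queries required is of order

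$$T\nu^2=\frac1{64C_0\lambda^3}\asymp\varepsilon^{-3}.\qquad\square$$
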